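\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TAP}{T_{\rm AP}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}

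\title{Generic metric subregularity and linear convergence\\ of projection algorithms for phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luke, Thao and Tam asked whether the relaxed Douglas--Rachford mapping (RAAR) is usually metrically subregular for phase retrieval. We prove that it is. Fix any measurement geometry, with or without support and nonnegativity constraints. For all measured magnitudes outside an algebraic hypersurface, consistent or not, the alternating projections mapping and the RAAR mappings for all relaxation parameters in $(0,1)$ are metrically subregular at every fixed point, and indeed globally. For such data the error reduction, Gerchberg--Saxton and Griffin--Lim algorithms converge linearly from every starting point. For oversampled Fourier data with an arbitrary support constraint, and for all but finitely many relaxation parameters, every RAAR sequence whose steps tend to zero converges linearly. These results rest on a theorem about arbitrary nonconvex quadratically constrained quadratic programs: if the right-hand side alone is generic, then there are finitely many Lagrange multipliers and the optimality system satisfies a Lipschitz error bound.
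\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 49J53, 65K10. Secondary 14P10, 78A46, 90C20, 90C26, 90C31.}

\section{Introduction}

We show that the error bound on which the convergence theory of projection algorithms for phase retrieval depends holds for almost all data, whatever the design of the experiment. The theory in question is that of Luke, Thao and Tam \cite{LTT}, who derive local linear convergence of a fixed point iteration from two properties, almost averagedness and metric subregularity. A principal motivation for their work is phase retrieval from measured data. There the constraint sets do not intersect, yet alternating projections \cite{GS,Fienup,GL} and the relaxed Douglas--Rachford algorithm, or RAAR \cite{Luke05}, are observed to converge linearly. Metric subregularity remained a hypothesis in this application, and \cite{LTT} ends with the problem of deciding whether the RAAR mapping usually has this property. Later work on inconsistent problems \cite{LM,DJL} also assumes regularity conditions of this kind. They cannot simply be dropped, since metric subregularity is necessary for a linear decrease of the distance to the fixed points \cite{LTebT}.

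The results that do not assume regularity fall into two groups. For masked Fourier measurements and for Gaussian measurements, linear convergence to the true signal is known from suitable starting points \cite{CFL,LZ,Wald}. These results use the special form of the measurements and do not concern the other fixed points. (See also \cite{Chen} for a study of RAAR near local saddle points of an associated Lagrangian.) For general, possibly inconsistent problems, the Kurdyka--{\L}ojasiewicz inequality gives convergence of alternating projections \cite{NR,PBES,Noll} and of a damped Douglas--Rachford iteration \cite{LP}, but the order of convergence depends on an exponent that is not known. There is also evidence against linear convergence. Barnett, Epstein, Greengard and Magland \cite{BEGM} found that for exact Fourier data the two constraint sets are tangent as soon as the support constraint is slightly loose. Metric subregularity therefore fails for a generic \emph{object} (Example \ref{eg:loose}). We prove that it holds for generic \emph{data}, so that noise with a density restores it with probability one.

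The standard genericity theorems do not apply to this question. They perturb the objective by an arbitrary linear function \cite{SR,DIL16} or translate one of the sets \cite{DIL15}. Noise in the magnitudes does neither. It leaves the support constraint and all symmetries of the problem intact, and the fixed points need not become isolated. What makes this smaller family of perturbations sufficient is that the constraints are quadratic. For a fixed multiplier the stationary points then form a subspace. The constraint mapping sends this subspace into a normal space of the manifold of multipliers along which the subspace has constant dimension, and Sard's theorem can be applied on the normal bundle of that manifold. The study of quadratic mappings through the family of their Lagrangians is classical; see \cite{Agr} and the references there. The closest relatives of our result in optimization are generic strict complementarity in conic programming \cite{PT} and error bounds at the solutions of factorized semidefinite programs \cite{Ding}. We assume no convex reformulation, and we treat all stationary points.

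The abstract results are in Section \ref{s:gen}. The main one is a generic error bound for quadratically constrained quadratic programs (Theorem \ref{t:qcqp} and Corollary \ref{t:inhom}). Section \ref{s:app} applies it to obtain the following for generic magnitudes: global metric subregularity of RAAR and of alternating projections (Theorem \ref{t:msr}), which answers the question in \cite{LTT}; linear convergence of alternating projections from every starting point (Theorem \ref{t:ap}); linear convergence of RAAR, from every starting point for small relaxation parameters and near best approximation pairs with small misfit for any parameter (Theorem \ref{t:raar}); and, for large parameters and arbitrary misfit, a criterion that excludes sublinear convergence of RAAR in oversampled Fourier phase retrieval (Theorem \ref{t:hyp}). None of these statements requires the modulus of subregularity to be small in comparison with the violation of averagedness, as the criterion of \cite{LTT} does.

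Our results determine the order of convergence. They give no explicit rates, and they do not assert that the limit is a global best fit. Problems with more than two sets are treated in their product space formulation.

\subsection{Basic definitions and notation}

The spaces $\E$ and $\X$ are finite dimensional real Euclidean spaces, and $\C^n$ is identified with $\R^{2n}$. We write $P_\Omega$ for the possibly set-valued projector onto a closed set $\Omega$, and $R_\Omega=2P_\Omega-\Id$. Cones and polyhedra are closed and convex. The polar of a cone $C$ is $C^\circ$, its normal cone at $w\in C$ is $N_C(w)=C^\circ\cap w^\perp$, and $\ri$ denotes the relative interior. The tangent and normal spaces of a manifold $S$ at $\mu$ are $\Tc_S(\mu)$ and $N_S(\mu)$.

For $T:\E\rightrightarrows\E$ let $\Fix T=\{x: x\in Tx\}$. The mapping $T-\Id$ is \emph{metrically subregular for $0$ on $U$ with constant $\kappa$} if
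\begin{equation}\label{e:msr}
\dist(x,\Fix T)\le\kappa\dist(x,Tx)\qquad\forall x\in U.
\end{equation}
A sequence \emph{converges linearly with rate} $\rho<1$ if $\norm{x^j-x^*}=O(\rho^j)$ for some $x^*$.

A property holds for \emph{generic} $y\in\R^m$ if it holds outside the zero set of a nonzero polynomial. We use the following facts \cite{BCR}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Any finite partition of $\R^m$ into semialgebraic sets can be refined to a finite partition into semialgebraic $C^\infty$ submanifolds. A discrete semialgebraic set is finite, and a semialgebraic set of measure zero lies in the zero set of a nonzero polynomial. We also use Hoffman's lemma \cite{Hoffman}: the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the violation of the system.

\section{General theory: quadratic constraints with generic right-hand side}\label{s:gen}

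Let $C\subset\X$ be a polyhedral cone and let $H,Q_1,\dots,Q_m$ be self-adjoint operators on $\X$, where $m\ge1$. Set
\[
f(w)=\tfrac12\ip{w}{Hw},\qquad q(w)=\big(\ip{w}{Q_kw}\big)_{k=1}^m,\qquad Q_\mu=\sum_{k=1}^m\mu_kQ_k,\qquad L(\mu)=H-Q_\mu .
\]
The Karush--Kuhn--Tucker pairs for minimizing $f(w)$ subject to $w\in C$ and $q(w)=y$ form the set
\[
\Kc(y)=\{(w,\mu)\in C\times\R^m:\ q(w)=y,\ \ 0\in L(\mu)w+N_C(w)\}.
\]
The cone and the operators are arbitrary and fixed. Only $y$ varies.

\subsection{Regular right-hand sides}

Let $\mathcal P$ be the finite family of pairs $(V,W)$ in which $V$ is the span of a face of $C$, and $W$ is either $V^\perp$ or the span of a face of $C^\circ$ contained in $V^\perp$. Define the subspaces
\[
K_{V,W}(\mu)=\{u\in V: L(\mu)u\in W\}\ \subset\ K_V(\mu)=K_{V,V^\perp}(\mu).
\]
Fix a partition of $\R^m$ into finitely many semialgebraic $C^\infty$ submanifolds, called \emph{strata}, such that each function $\mu\mapsto\dim K_V(\mu)$ is constant on each stratum. The projector onto $K_V(\mu)$ then depends smoothly on $\mu$ within a stratum. For use in Section \ref{s:ap} we also arrange that each hyperplane $\{\mu_k=1\}$ is a union of strata.

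\begin{lemma}[constraint values are normal to strata]\label{l:normal}
If $S$ is a stratum, $\mu\in S$ and $w\in K_V(\mu)$, then $q(w)\in N_S(\mu)$.
\end{lemma}
\begin{proof}
Let $\mu(t)$ be a smooth curve in $S$ with $\mu(0)=\mu$, and let $w(t)$ be the projection of $w$ onto $K_V(\mu(t))$. Differentiating $\ip{w(t)}{L(\mu(t))w(t)}=0$ at $t=0$ gives
\[
\ip{\mu'(0)}{q(w)}=2\ip{w'(0)}{L(\mu)w}.
\]
The right side vanishes because $w'(0)\in V$ and $L(\mu)w\in V^\perp$.
\end{proof}

The normal bundle $NS=\{(\mu,\eta):\mu\in S,\ \eta\in N_S(\mu)\}$ is a semialgebraic manifold of dimension $m$, whatever the dimension of $S$. Let $\pi_S:NS\to\R^m$ be given by $\pi_S(\mu,\eta)=\eta$.

\begin{defn}[regular right-hand sides]\label{d:reg}
A vector $y\in\R^m$ is \emph{regular} if the following hold for every stratum $S$:
\begin{enumerate}[(a)]
\item $y$ is a regular value of $\pi_S$;
\item if $\mu\in S$, $(V,W)\in\mathcal P$, $w\in K_{V,W}(\mu)$ and $q(w)=y$, then $Dq(w)K_{V,W}(\mu)=N_S(\mu)$.
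\end{enumerate}
\end{defn}

\begin{lemma}[regularity is generic]\label{l:generic}
A generic $y\in\R^m$ is regular.
\end{lemma}
\begin{proof}
By Sard's theorem, (a) fails only on a null set. By Lemma \ref{l:normal}, for $\mu\in S$ the mapping $q$ restricts to a smooth mapping $K_{V,W}(\mu)\to N_S(\mu)$. Let $\Sigma$ be the set of $(\mu,\eta)\in NS$ such that $\eta$ is a critical value of this restriction for some $(V,W)\in\mathcal P$. The set $\Sigma$ is semialgebraic, hence measurable. By Sard's theorem it meets each fiber $N_S(\mu)$ in a null set of that fiber, which is empty if the fiber is $\{0\}$. By Fubini's theorem $\Sigma$ is null in $NS$. Since $\dim NS=m$, the set $\pi_S(\Sigma)$ is null in $\R^m$, and (b) holds outside it. The irregular vectors thus form a semialgebraic null set.
\end{proof}

\subsection{Error bounds}

The next lemma is the central step. Condition (b) forces any first-order variation of the multiplier to be tangent to its stratum, and condition (a) rules out the tangent variations.

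\begin{lemma}[rigidity of multipliers]\label{l:rigid}
Let $y$ be regular, let $V$ be the span of a face of $C$, and let $\bar w\in K_V(\bar\mu)$ satisfy $q(\bar w)=y$. Then there is a constant $c$ such that, for all $(w,\mu)\in V\times\R^m$ near $(\bar w,\bar\mu)$,
\[
\norm{\mu-\bar\mu}\le c\big(\norm{P_VL(\mu)w}+\norm{q(w)-y}\big).
\]
\end{lemma}
\begin{proof}
Let $S$ be the stratum containing $\bar\mu$, let $K=K_V(\bar\mu)$, and define $\Phi(w,\mu)=(P_VL(\mu)w,\,q(w)-y)$ on $V\times\R^m$. Take $(h,\nu)\in\ker D\Phi(\bar w,\bar\mu)$, so that
\begin{equation}\label{e:lin}
P_V\big(L(\bar\mu)h-Q_\nu\bar w\big)=0,\qquad Dq(\bar w)h=0 .
\end{equation}
We claim that $\nu=0$. For every $u\in K$,
\[
\tfrac12\ip{\nu}{Dq(\bar w)u}=\ip{u}{Q_\nu\bar w}=\ip{u}{L(\bar\mu)h}=\ip{L(\bar\mu)u}{h}=0 .
\]
Definition \ref{d:reg}(b) therefore gives $\nu\in\Tc_S(\bar\mu)$. Choose a smooth curve $\mu(t)$ in $S$ with $\mu(0)=\bar\mu$ and $\mu'(0)=\nu$, and let $P(t)$ be the projector onto $K_V(\mu(t))$. Differentiating $P_VL(\mu(t))P(t)\bar w=0$ shows that $h_0=P'(0)\bar w\in V$ also solves the first equation in \eqref{e:lin}. Hence $h-h_0\in K$, and the curve
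\[
w(t)=P(t)\big(\bar w+t(h-h_0)\big)\in K_V(\mu(t))
\]
has $w(0)=\bar w$ and $w'(0)=h$. By Lemma \ref{l:normal}, $(\mu(t),q(w(t)))$ is a curve in $NS$ through $(\bar\mu,y)$. Its velocity there is $(\nu,0)$, which lies in the kernel of $D\pi_S$. By Definition \ref{d:reg}(a) and equality of dimensions, this kernel is trivial. The claim follows.

Consequently $\ker D\Phi(\bar w,\bar\mu)=\{(h,0):h\in K,\ Dq(\bar w)h=0\}$. By Definition \ref{d:reg}(b), the closed set
\[
Y=\{w\in K:q(w)=y\}\times\{\bar\mu\}
\]
is a manifold with exactly this tangent space at $(\bar w,\bar\mu)$, and $\Phi$ vanishes on $Y$. By continuity, $D\Phi(\xi')$ is uniformly injective on $N_Y(\xi')$ for $\xi'\in Y$ near $(\bar w,\bar\mu)$. Given $\xi=(w,\mu)$ near $(\bar w,\bar\mu)$, choose $\xi'\in P_Y\xi$. Then $\xi-\xi'\in N_Y(\xi')$, and Taylor's formula gives $\norm{\mu-\bar\mu}\le\norm{\xi-\xi'}\le c\norm{\Phi(\xi)}$.
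\end{proof}

\begin{thm}[generic error bound]\label{t:qcqp}
For every regular $y$, and hence for generic $y$, the following hold.
\begin{enumerate}[(i)]
\item Only finitely many multipliers $\mu$ and finitely many values $f(w)$ occur among the pairs $(w,\mu)\in\Kc(y)$.
\item For every $R>0$ there are $c,\varepsilon>0$ with the following property. Suppose that
\[
w\in C,\qquad \norm w+\norm\mu\le R,\qquad e\in L(\mu)w+N_C(w),\qquad \norm e+\norm{q(w)-y}\le\varepsilon .
\]
Then there is a pair $(\bar w,\bar\mu)\in\Kc(y)$ with
\begin{equation}\label{e:eb}
\norm{w-\bar w}+\norm{\mu-\bar\mu}\le c\big(\norm e+\norm{q(w)-y}\big).
\end{equation}
If $q(w)=y$, then also $|f(w)-f(\bar w)|\le c\norm e^2$.
\end{enumerate}
\end{thm}

The stationary points need not be isolated, and strict complementarity for the constraint $w\in C$ need not hold. The subspaces $K_{V,W}$ with $W\ne V^\perp$ serve to handle the latter case.

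\begin{proof}
(i): Let $(w,\mu)\in\Kc(y)$, and let $V$ be the span of the face of $C$ that has $w$ in its relative interior. Then $N_C(w)=C^\circ\cap V^\perp$, so $w\in K_V(\mu)$. By Lemma \ref{l:normal}, $(\mu,y)\in\pi_S^{-1}(y)$ for some stratum $S$. Each of these fibers is discrete and semialgebraic, hence finite. Moreover $\ip{w}{L(\mu)w}=0$, that is, $2f(w)=\ip\mu y$.

(ii): If no constants give \eqref{e:eb}, then there are triples $(w_j,\mu_j,e_j)$ as in the statement such that
\begin{equation}\label{e:contra}
\varepsilon_j=\norm{e_j}+\norm{q(w_j)-y}\to0\qquad\text{and}\qquad \dist\big((w_j,\mu_j),\Kc(y)\big)>j\varepsilon_j .
\end{equation}
After passing to a subsequence, $(w_j,\mu_j)\to(\bar w,\bar\mu)$ and all $w_j$ lie in the relative interior of one face $F$ of $C$. Put $V=\spn F$ and $F'=C^\circ\cap V^\perp$, so that $e_j-L(\mu_j)w_j\in F'$. Consider the polyhedral cone
\[
C_*=\{w\in F:-L(\bar\mu)w\in F'\}\subset K_V(\bar\mu).
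\]
It contains $\bar w$, and $q(\bar w)=y$. Every $w\in C_*$ with $q(w)=y$ satisfies $(w,\bar\mu)\in\Kc(y)$. Since $P_VL(\mu_j)w_j=P_Ve_j$, Lemma \ref{l:rigid} gives $\norm{\mu_j-\bar\mu}=O(\varepsilon_j)$. Thus $\dist(-L(\bar\mu)w_j,F')=O(\varepsilon_j)$, and Hoffman's lemma provides $w_j'\in C_*$ with $\norm{w_j'-w_j}=O(\varepsilon_j)$. In particular $\norm{q(w_j')-y}=O(\varepsilon_j)$.

It remains to correct $w_j'$ within $C_*$. Let $\bar V$ be the span of the smallest face of $F$ containing $\bar w$, and let $\bar W$ be the span of the smallest face of $F'$ containing $-L(\bar\mu)\bar w$. Then $(\bar V,\bar W)\in\mathcal P$, and $\bar K=K_{\bar V,\bar W}(\bar\mu)$ satisfies $\bar w\in\bar K\subset K_V(\bar\mu)$. If $S$ is the stratum containing $\bar\mu$, then $q$ maps $K_V(\bar\mu)$ into $N_S(\bar\mu)$, and $Dq(\bar w)$ maps $\bar K$ onto $N_S(\bar\mu)$. By the implicit function theorem there are $u_j\in\bar K$ with
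\[
q(w_j'+u_j)=y,\qquad \norm{u_j}=O(\varepsilon_j).
\]
Among the linear functionals whose inequalities define $F$, those active at $\bar w$ vanish on $\bar V$. The same is true for $F'$, the point $-L(\bar\mu)\bar w$ and the space $\bar W$. Adding $u_j$ therefore preserves every inequality of $C_*$ that is active at $\bar w$. The other inequalities hold for large $j$ by continuity. Hence $(w_j'+u_j,\bar\mu)\in\Kc(y)$ for large $j$, which contradicts \eqref{e:contra}.

Finally, suppose that $q(w)=y$, and now let $(\bar w,\bar\mu)$ be the pair in \eqref{e:eb}. The vectors $v=e-L(\mu)w\in N_C(w)$ and $\bar v=-L(\bar\mu)\bar w\in N_C(\bar w)$ differ by $O(\norm e)$. Since $q(w)=q(\bar w)$,
\[
f(w)-f(\bar w)=\tfrac12\ip{w-\bar w}{L(\bar\mu)(w-\bar w)}-\ip{\bar v}{w-\bar w},
\]
and $0\le-\ip{\bar v}{w-\bar w}\le\ip{v-\bar v}{w-\bar w}$. Both terms are therefore $O(\norm e^2)$.
\end{proof}

\begin{cor}[arbitrary quadratic data]\label{t:inhom}
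Let $C$ be a polyhedron and let $f,q_1,\dots,q_m$ be polynomials of degree at most two. Replace $L(\mu)w$ by $\nabla f(w)-\frac12\sum_k\mu_k\nabla q_k(w)$. Then conclusions (i) and (ii) of Theorem \ref{t:qcqp} hold for generic $y$.
\end{cor}
\begin{proof}
Homogenize the polynomials and the inequalities defining $C$ with a new variable $t$, and add the constraint $t^2=y_0$. The conclusions hold for the homogeneous problem when $p(y_0,y)\neq0$, for some nonzero polynomial $p$. Their validity is invariant under positive scaling of $(y_0,y)$. Choose $s>0$ with $p(s,\cdot)\not\equiv0$. The conclusions then hold at $(1,y)$ whenever $p(s,sy)\ne0$.

The normal cone of the homogenized polyhedron at $(w,1)$ is $\{(v,-\ip vw):v\in N_C(w)\}$. The new multiplier occurs only in the $t$-component of the stationarity condition. It can be chosen to make that component vanish, and it is bounded when $w$, $\mu$ and $e$ are. So exact and approximate Karush--Kuhn--Tucker pairs of the original problem lift to such pairs with $t=1$ and the same residual. Exact pairs close to them have $t=1$ and restrict to exact pairs of the original problem.
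\end{proof}

\begin{remark}[inequalities and least squares]
Quadratic inequality constraints are covered by adding nonnegative slack variables. Minimizing $\varphi(w)=\frac12\norm{q(w)-y}^2$ amounts to minimizing $\frac12\norm s^2$ subject to $q(w)-s=y$, and the choice $\mu=-2s$ gives $e=(\nabla\varphi(w),0)$. Thus, for every quadratic mapping $q$ and generic $y$, the function $\varphi$ has {\L}ojasiewicz exponent $1/2$ at all of its critical points. This includes intensity fitting in phase retrieval and factorized matrix sensing at any rank. Degree two cannot be raised to three: $(w^3-y)^2$ has an isolated degenerate critical point at $w=0$ for every $y$.
\end{remark}

\subsection{Linear convergence of Picard iterations}

We record two ways of passing from an error bound to linear convergence. Both arguments are classical. The first is the descent argument of \cite{LT}, and the second is the cone argument from the theory of normal hyperbolicity \cite{HPS}. For a sequence $(x^j)$ we write $r^j=x^{j+1}-x^j$.

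\begin{lemma}[descent]\label{l:descent}
Let $\Gamma\subset\R$ be finite, let $\phi_j\ge0$, and let $c,\delta,\varepsilon>0$. Suppose that, for all large $j$,
\begin{enumerate}[(a)]
\item $\phi_{j+1}\le\phi_j-\delta\norm{r^j}^2$;
\item $\min\{\dist(\phi_j,\Gamma),\dist(\phi_{j+1},\Gamma)\}\le c\norm{r^j}^2$ whenever $\norm{r^j}\le\varepsilon$.
\end{enumerate}
Then $(x^j)$ converges linearly with rate $\rho=\sqrt{c/(c+\delta)}$.
\end{lemma}
\begin{proof}
By (a), $r^j\to0$ and $\phi_j$ eventually decreases to a limit $\phi^*$. By (b), $\phi^*\in\Gamma$ and, for large $j$,
\[
\phi_{j+1}-\phi^*\le c\norm{r^j}^2\le(c/\delta)(\phi_j-\phi_{j+1}).
\]
Hence $\phi_{j+1}-\phi^*\le\rho^2(\phi_j-\phi^*)$, and (a) gives $\norm{r^j}=O(\rho^j)$.
\end{proof}

\begin{lemma}[normal hyperbolicity]\label{l:hyp}
Let $T$ be single-valued and $C^1$ near a nonempty compact set $Z\subset\Fix T$. Suppose that
\begin{enumerate}[(a)]
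\item $\dist(x,Z)\le\kappa\norm{Tx-x}$ for all $x$ near $Z$;
\item the union of the spectra of $DT(\xi)$, $\xi\in Z$, is finite and meets the unit circle at most in the point $1$, and the eigenvalue $1$ is semisimple wherever it occurs.
\end{enumerate}
Then there is $\delta>0$ such that every sequence $x^{j+1}\in Tx^j$ with $\limsup_j\dist(x^j,Z)<\delta$ converges linearly.
\end{lemma}
\begin{proof}
Let $E_s(\xi)$, $E_c(\xi)$ and $E_u(\xi)$ be the spectral projections of $DT(\xi)$ for the eigenvalues inside, on and outside the unit circle. By (b) they are given by resolvent integrals over fixed contours, so they are continuous on $Z$. The same representation and compactness give an $n$ such that, for all $\xi\in Z$, the operator $DT(\xi)^n$ contracts $\range E_s(\xi)$ and expands $\range E_u(\xi)$ by a factor of at least $4$.

We may assume that $\dist(x^j,Z)<\delta$ for all $j$. Choose $\xi^j\in P_Zx^j$ and put $s_j=\norm{E_s(\xi^j)r^j}$ and $u_j=\norm{E_u(\xi^j)r^j}$. The following estimates are uniform as $\delta\to0$. By (a),
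\[
r^j=(DT(\xi^j)-\Id)(x^j-\xi^j)+o(\norm{r^j}).
\]
Semisimplicity gives $E_c(\xi^j)r^j=o(\norm{r^j})$, so $\norm{r^j}\le2(s_j+u_j)$ for small $\delta$. Furthermore,
\[
r^{j+n}=T^nx^{j+1}-T^nx^j=DT(\xi^j)^nr^j+o(\norm{r^j})
\qquad\text{and}\qquad\norm{\xi^{j+n}-\xi^j}=O(\delta).
\]
For small $\delta$ it follows that
\[
s_{j+n}\le\tfrac12\max\{s_j,u_j\},\qquad u_{j+n}\ge4u_j-\max\{s_j,u_j\}.
\]
If $u_j>s_j$ for some $j$, then $u_{j+n}\ge3u_j>s_{j+n}$, and by induction the steps are unbounded. This is impossible. Hence $u_j\le s_j$ and $s_{j+n}\le s_j/2$ for all $j$, so the steps decay geometrically.
\end{proof}

\section{Applications to phase retrieval}\label{s:app}

\subsection{Magnitude sets}

A single class of sets covers both the measurements and the qualitative constraints.

\begin{defn}[magnitude sets]\label{d:mag}
Let $\Pi_k$, $k\in I_\Omega$, be the projectors onto mutually orthogonal nonzero subspaces of $\E$. Let $\Pi_\Omega=\Id-\sum_k\Pi_k$, let $C_\Omega\subset\range\Pi_\Omega$ be a polyhedral cone, and let $b_k>0$. The corresponding \emph{magnitude set} is
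\[
\Omega=\{x\in\widehat C_\Omega:\ \norm{\Pi_kx}=b_k\ \ \forall k\in I_\Omega\},\qquad\text{where}\quad \widehat C_\Omega=\{x:\Pi_\Omega x\in C_\Omega\}.
\]
It is a polyhedral cone if $I_\Omega=\emptyset$. We call it \emph{pure} if $\widehat C_\Omega=\E$. The \emph{deficit} of a point $x$ is
\[
\tau_\Omega(x)=\max\big(\{0\}\cup\{1-\norm{\Pi_kx}/b_k:k\in I_\Omega\}\big)\in[0,1].
\]
\end{defn}

Throughout this section $A$ and $B$ are magnitude sets whose index sets $I_A$ and $I_B$ partition $\{1,\dots,m\}$. The projectors and cones are arbitrary and fixed, and $b\in(0,\infty)^m$ is the \emph{data}. We assume that
\begin{equation}\label{e:rec}
C_A\cap C_B=\{0\}.
\end{equation}
This is automatic if one of the sets is bounded. When $A$ is a cone and $B$ is pure, it says that no nonzero admissible object is invisible to the detector. The algorithms are the Picard iterations of
\[
\TAP=P_AP_B\qquad\text{and}\qquad T_\lambda=\tfrac\lambda2(R_AR_B+\Id)+(1-\lambda)P_B,\quad\lambda\in(0,1).
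\]
For RAAR we follow the normalization of \cite{LM}, with the same projection onto $B$ in both terms:
\begin{equation}\label{e:raar}
T_\lambda x=\{\lambda(x+a-z)+(1-\lambda)z:\ z\in P_Bx,\ a\in P_A(2z-x)\}.
\end{equation}
We always write $\gamma=\lambda/(1-\lambda)$. Both mappings have closed graphs, so limits of their iterates are fixed points.

\begin{eg}[standard models]\label{eg:models}$~$
\begin{enumerate}[(i)]
\item In diffraction imaging, $B$ is the pure set of arrays with given Fourier or Fresnel magnitudes, some of which may be missing. The cone $A$ encodes support, realness or nonnegativity, and $\TAP$ is the error reduction algorithm \cite{Fienup}.
\item If $A$ instead prescribes the magnitudes in an aperture and the value zero outside it, then $\TAP$ is the Gerchberg--Saxton algorithm \cite{GS}. The data $b$ then includes the magnitudes in both planes.
\item For any linear measurement operator with values in $\E=\C^m$, let $A$ be the image of a polyhedral cone of objects and let $B=\{z:|z_k|=b_k\ \forall k\}$. This covers masks, ptychography with a known probe, and the product space formulation for several images. For the short-time Fourier transform, $\TAP$ is the Griffin--Lim algorithm \cite{GL}.
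\end{enumerate}
\end{eg}

\begin{lemma}[projectors onto magnitude sets]\label{l:proj}
Let $\Omega$ be a magnitude set and $z\in\Omega$. Then $z\in P_\Omega x$ if and only if
\[
x-z=-\sum_{k\in I_\Omega}t_k\Pi_kz+v\qquad\text{with } t_k\le1\text{ and } v\in N_{\widehat C_\Omega}(z).
\]
In that case $t_k=1-\norm{\Pi_kx}/b_k$, and
\begin{equation}\label{e:hypo}
\ip{x-z}{z'-z}\le\tfrac12\tau_\Omega(x)\norm{z'-z}^2\qquad\forall z'\in\Omega.
\end{equation}
\end{lemma}
\begin{proof}
The set $\Omega$ is an orthogonal product of spheres and a cone. The point $\Pi_kz$ is nearest to $\Pi_kx$ on its sphere exactly when $\Pi_kx$ is a nonnegative multiple of $\Pi_kz$. This gives the characterization. Inequality \eqref{e:hypo} follows from $\ip v{z'-z}\le0$ and $-\ip{\Pi_kz}{z'-z}=\frac12\norm{\Pi_k(z'-z)}^2$.
\end{proof}

\subsection{Metric subregularity}

We apply Section \ref{s:gen} to the best approximation problem for $A$ and $B$. On $\X=\E\times\E$, with $w=(a,z)$, let
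\[
f(w)=\tfrac12\norm{a-z}^2,\qquad C=\widehat C_A\times\widehat C_B,\qquad
Q_kw=\begin{cases}(\Pi_ka,0),&k\in I_A,\\(0,\Pi_kz),&k\in I_B,\end{cases}\qquad y_k=b_k^2 .
\]
Then $Hw=(a-z,z-a)$ and the feasible set is $A\times B$. We call the data $b$ \emph{regular} if $y$ is regular. By Lemma \ref{l:generic}, generic data is regular. For regular data, $\Gamma$ denotes the finite set of values of $f$ on $\Kc(y)$.

For $\alpha,\beta>0$, call $w=(a,z)$ an \emph{$(\alpha,\beta)$-pair with residual} $e=(e_A,e_B)$ if
\[
a\in P_A\big(a+\alpha(z-a+e_A)\big)\qquad\text{and}\qquad z\in P_B\big(z+\beta(a-z+e_B)\big).
\]
The pair is \emph{exact} if $e=0$. By Lemma \ref{l:proj}, the two inclusions hold if and only if $w\in A\times B$ and there is a $\mu$ with
\begin{equation}\label{e:caps}
e\in L(\mu)w+N_C(w),\qquad \mu_k\le1/\alpha\ \ (k\in I_A),\qquad \mu_k\le1/\beta\ \ (k\in I_B).
\end{equation}

\begin{lemma}[error bound for pairs]\label{l:pairs}
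Let $b$ be regular and $\alpha,\beta>0$. There are $c,\varepsilon>0$ such that every $(\alpha,\beta)$-pair $w$ with residual $e$ satisfies $\norm w\le c(1+\norm e)$. If $\norm e\le\varepsilon$, then $\dist(f(w),\Gamma)\le c\norm e^2$ and there is an exact $(\alpha,\beta)$-pair $\bar w$ with $\norm{w-\bar w}\le c\norm e$.
\end{lemma}
\begin{proof}
Write $e=L(\mu)w+v$ as in \eqref{e:caps}, and let $w_0=(\Pi_Aa,\Pi_Bz)\in C_A\times C_B$, so that $\norm{w-w_0}=\norm b$. Both $Q_\mu w$ and $v$ are orthogonal to $w_0$, the latter because $w\pm w_0\in C$. By \eqref{e:rec} there is $\sigma>0$ such that $\ip u{Hu}\ge\sigma\norm u^2$ on $C_A\times C_B$. Hence
\[
\ip e{w_0}=\ip{Hw}{w_0}\ge\sigma\norm{w_0}^2-2\norm b\norm{w_0},
\]
which proves the first assertion. Since $v\perp Q_kw$, we also have $\mu_kb_k^2=\ip{Hw-e}{Q_kw}$. Thus $(w,\mu)$ lies in a fixed bounded set when $\norm e\le1$.

For small $\norm e$, Theorem \ref{t:qcqp}(ii) gives the estimate for $f(w)$ and a pair $(\bar w,\bar\mu)\in\Kc(y)$ within distance $c\norm e$ of $(w,\mu)$. By Theorem \ref{t:qcqp}(i), only finitely many multipliers in $\Kc(y)$ violate the inequalities in \eqref{e:caps}. Each of them has positive distance from the closed set that these inequalities define. If $\varepsilon$ is small enough, $\bar\mu$ therefore satisfies the inequalities, and $\bar w$ is an exact $(\alpha,\beta)$-pair.
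\end{proof}

We can now answer the question of \cite{LTT}. The exceptional set of data does not depend on $\lambda$, and points where the projectors are multivalued are included.

\begin{thm}[generic metric subregularity]\label{t:msr}
Let $b$ be regular, and let $T$ be $\TAP$ or $T_\lambda$ with any $\lambda\in(0,1)$. If $\Fix T\ne\emptyset$, then there is $\kappa<\infty$ such that
\[
\dist(x,\Fix T)\le\kappa\dist(x,Tx)\qquad\forall x\in\E .
\]
If $\Fix T=\emptyset$, then $\inf_x\dist(x,Tx)>0$.
\end{thm}
\begin{proof}
Let $x^+\in T_\lambda x$ be obtained from $z$ and $a$ as in \eqref{e:raar}, and let $r=x^+-x=\lambda(a-z)-(1-\lambda)(x-z)$. Solving for $x$ gives
\begin{equation}\label{e:step}
x=z+\gamma(a-z-r/\lambda),\qquad 2z-x=a+(1+\gamma)(z-a+r).
\end{equation}
So $(a,z)$ is a $(1+\gamma,\gamma)$-pair with residual $(r,-r/\lambda)$. Conversely, every exact $(1+\gamma,\gamma)$-pair $(\bar a,\bar z)$ gives the fixed point $\bar x=\bar z+\gamma(\bar a-\bar z)$. For $\TAP$, let $z\in P_Bx$, $a=x^+\in P_Az$ and $r=a-x$. Then $(a,z)$ is a $(1,1)$-pair with residual $(0,-r)$, and every exact $(1,1)$-pair gives the fixed point $\bar x=\bar a$.

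In both cases Lemma \ref{l:pairs} yields constants $c',\varepsilon'>0$ such that $\norm x\le c'(1+\norm r)$ always, and such that there is a fixed point within distance $c'\norm r$ of $x$ whenever $\norm r\le\varepsilon'$. This proves the last assertion, and the error bound for $\norm r\le\varepsilon'$. If $\norm r>\varepsilon'$ and $x^*$ is a given fixed point, then $\norm{x-x^*}\le\big(c'+(c'+\norm{x^*})/\varepsilon'\big)\norm r$.
\end{proof}

\subsection{Alternating projections}\label{s:ap}

The hypothesis of the next theorem holds in all the models of Example \ref{eg:models}.

\begin{thm}[global linear convergence: alternating projections]\label{t:ap}
Suppose that $A$ is a cone or that $B$ is pure, and let $b$ be regular. There is $\rho<1$ such that every sequence $x^{j+1}\in\TAP x^j$ converges to a fixed point linearly with rate $\rho$.
\end{thm}
\begin{proof}
We first show that no $(w,\mu)\in\Kc(y)$ has $\mu_i=1$ with $i\in I_A$. If $A$ is a cone there is nothing to prove, so let $B$ be pure and suppose that $\mu_i=1$. The stratum $S$ containing $\mu$ lies in the hyperplane $\{\mu_i=1\}$, so the $i$th unit vector belongs to $N_S(\mu)$. The span of the smallest face of $C$ containing $w=(a,z)$ has the form $V=V_A\times\E$, and $w\in K_V(\mu)$. By Definition \ref{d:reg}(b) there is $h=(h_A,h_B)\in K_V(\mu)$ with $\ip h{Q_iw}=1$ and $\ip h{Q_kw}=0$ for $k\ne i$. Put $G=\sum_{k\in I_B}\mu_k\Pi_k$. The second components of $L(\mu)w$ and $L(\mu)h$ vanish, so $z-a=Gz$ and $h_A=(\Id-G)h_B$. Therefore
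\[
\ip{h_A}{z-a}=\sum_{k\in I_B}\mu_k(1-\mu_k)\ip{h_B}{\Pi_kz}=0 .
\]
On the other hand, $(h_A,0)\in V$ is orthogonal to $L(\mu)w$, which gives
\[
\ip{h_A}{a-z}=\sum_{k\in I_A}\mu_k\ip{h_A}{\Pi_ka}=1.
\]
This is a contradiction. Since the multipliers are finite in number, Lemma \ref{l:proj} now provides $\bar\tau<1$ such that $\tau_A(z)\le\bar\tau$ for every exact $(1,1)$-pair $(a,z)$.

Let $z^j\in P_Bx^j$ and $x^{j+1}\in P_Az^j$, and set $\phi_j=f(x^j,z^{j-1})$ for $j\ge1$. By \eqref{e:hypo},
\begin{equation}\label{e:apdec}
\phi_j\ge f(x^j,z^j)\ge\phi_{j+1}+\tfrac12\big(1-\tau_A(z^j)\big)\norm{r^j}^2 .
\end{equation}
By \eqref{e:rec}, $f$ is coercive on $A\times B$, so $(x^j,z^j)$ is bounded. Let $(a,z)$ be a cluster point. Then $a\in A$ and $z\in P_Ba$. The sequences $f(x^j,z^j)$ and $\phi_{j+1}=\frac12\dist^2(z^j,A)$ have the same limit, so also $a\in P_Az$. Thus $(a,z)$ is an exact $(1,1)$-pair, and $\limsup_j\tau_A(z^j)\le\bar\tau$.

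Inequality \eqref{e:apdec} now gives hypothesis (a) of Lemma \ref{l:descent} with $\delta=(1-\bar\tau)/4$. Hypothesis (b) follows from Lemma \ref{l:pairs}, applied to the pair $(x^{j+1},z^j)$ with residual $(0,-r^j)$. None of the constants depends on the sequence.
\end{proof}

\subsection{Relaxed Douglas--Rachford}

For a sequence $x^{j+1}\in T_\lambda x^j$ we denote by $z^j$ and $a^j$ the projections used in \eqref{e:raar}. By \eqref{e:step} and Lemma \ref{l:pairs}, for regular data there are $c,\varepsilon>0$ such that
\begin{equation}\label{e:val}
\dist\big(f(a^j,z^j),\Gamma\big)\le c\norm{r^j}^2\qquad\text{whenever }\norm{r^j}\le\varepsilon .
\end{equation}

\subsubsection{Small parameter or small misfit}

Define
\[
\tau_\lambda=\frac{2(1-\lambda)}{1+\lambda}\quad\text{if $A$ is a cone},\qquad\qquad\tau_\lambda=\frac{1-\lambda}{1+\lambda}\quad\text{otherwise}.
\]
This threshold does not depend on the conditioning of the problem. The merit function in part (i) below is a variant of the one used by Li and Pong \cite{LP} for the opposite order of the reflectors.

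\begin{thm}[linear convergence of RAAR by descent]\label{t:raar}
Let $b$ be regular and $\lambda\in(0,1)$. A sequence $x^{j+1}\in T_\lambda x^j$ converges linearly to a fixed point in each of the following cases.
\begin{enumerate}[(i)]
\item $A$ is a subspace and $\lambda<1/2$. The starting point is arbitrary.
\item $\limsup_j\max\{\tau_B(x^j),\tau_A(2z^j-x^j)\}<\tau_\lambda$. This holds for every sequence if $A$ is a cone and $\lambda<1/3$.
\item $x^0$ is close enough to $\bar x=\bar z+\gamma(\bar a-\bar z)$, where $(\bar a,\bar z)$ is a local minimizer of $\norm{a-z}$ on $A\times B$ with $\bar a\in P_A\bar z$, $\bar z\in P_B\bar a$ and
\[
\max\{\gamma\,\tau_B(\bar a),\ (1+\gamma)\,\tau_A(\bar z)\}<\min\{1,\tau_\lambda\}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
We drop the index $j$ and mark the index $j+1$ by a superscript $+$.

(i): Let $P=P_A$, $P^\perp=\Id-P$ and $s=\lambda/(1-2\lambda)>0$. Put
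\[
g_z(u)=\norm{u-z}^2+s\norm{P^\perp u}^2,\qquad\phi=g_z(x)=\min_{z'\in B}g_{z'}(x).
\]
The minimizer of $g_z$ is $u^*=Pz+\frac{1-2\lambda}{1-\lambda}P^\perp z$, and
\[
g_z(u)=\gamma\norm{P^\perp z}^2+\norm{P(u-u^*)}^2+(1+s)\norm{P^\perp(u-u^*)}^2 .
\]
Formula \eqref{e:raar} reads $x^+-u^*=\lambda P^\perp(x-u^*)$, so $r=-P(x-u^*)-(1-\lambda)P^\perp(x-u^*)$. It follows that
\[
\phi-\phi^+\ge g_z(x)-g_z(x^+)=\norm{Pr}^2+(1+s)\tfrac{1+\lambda}{1-\lambda}\norm{P^\perp r}^2\ge\norm r^2,
\]
and that $\phi=\gamma\norm{P^\perp z}^2+O(\norm r^2)$. Since $a-Pz=Pr$, we get $\phi=2\gamma f(a,z)+O(\norm r^2)$. By \eqref{e:val}, Lemma \ref{l:descent} applies with the finite set $2\gamma\Gamma$.

(ii): Choose $\tau<\tau_\lambda$ that bounds both deficits for all large $j$. Let $t=(1+\lambda)\tau$, and let $t'=0$ if $A$ is a cone and $t'=t$ otherwise. Write
\[
p=x-z,\qquad \tilde p=2z-x-a,\qquad d=z-a=p+\tilde p,
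\]
and let $\Delta$ denote the increment from $j$ to $j+1$. From $x^+=z+\lambda p-\lambda d$ and $r=-\lambda d-(1-\lambda)p$ we obtain
\begin{equation}\label{e:ids}
p^+-\lambda p=-\Delta z-\lambda d,\qquad \tilde p^+-\lambda\tilde p=d^++\Delta z,\qquad r^+=\lambda r+(1-\lambda)(\Delta z-\gamma\Delta d).
\end{equation}
Applying \eqref{e:hypo} to each set at both indices gives
\[
-\ip{p^+-\lambda p}{\Delta z}\le\tfrac t2\norm{\Delta z}^2,\qquad -\lambda\ip{\tilde p^+-\lambda\tilde p}{\Delta a}\le\tfrac{\lambda t'}2\norm{\Delta a}^2 .
\]
By \eqref{e:ids} and $\Delta a=\Delta z-\Delta d$, the two left sides add up to $(1-\lambda)\norm{\Delta z}^2+\lambda\ip{d^+}{\Delta d}$. Since $2\ip{d^+}{\Delta d}=\norm{d^+}^2-\norm d^2+\norm{\Delta d}^2$, this yields
\begin{equation}\label{e:gap}
\lambda\big(\norm d^2-\norm{d^+}^2\big)\ge\big(2(1-\lambda)-t\big)\norm{\Delta z}^2+\lambda\norm{\Delta d}^2-\lambda t'\norm{\Delta z-\Delta d}^2 .
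\end{equation}
The right side is a positive definite form in $(\Delta z,\Delta d)$. This is clear if $t'=0$ and $t<2(1-\lambda)$. If $t'=t<1-\lambda$, it follows from
\[
\lambda(1-\lambda)\norm{\Delta z-\Delta d}^2\le(1-\lambda)\norm{\Delta z}^2+\lambda\norm{\Delta d}^2.
\]
By \eqref{e:ids} and convexity, $\norm{r^+}^2\le\lambda\norm r^2+(1-\lambda)\norm{\Delta z-\gamma\Delta d}^2$. Hence, for a small $\eta>0$ depending only on $\lambda$ and $\tau$,
\begin{equation}\label{e:lyap}
\phi=f(a,z)+\eta\norm r^2\qquad\text{satisfies}\qquad\phi^+\le\phi-\eta(1-\lambda)\norm r^2 .
\end{equation}
By \eqref{e:val}, Lemma \ref{l:descent} applies. If $A$ is a cone and $\lambda<1/3$, then $\tau_\lambda>1$, while deficits never exceed $1$.

(iii): By Lemma \ref{l:proj}, $(\bar a,\bar z)$ is an exact $(1+\gamma,\gamma)$-pair. So $\bar x$ is a fixed point, with $\tau_B(\bar x)=\gamma\tau_B(\bar a)$ and $\tau_A(2\bar z-\bar x)=(1+\gamma)\tau_A(\bar z)$. These numbers are less than $1$. Hence $z$, $a$, $r$ and $\phi$ are single-valued continuous functions of $x$ on a ball $U$ about $\bar x$. Let $\bar\phi=f(\bar a,\bar z)\in\Gamma$. By local minimality and \eqref{e:val}, we can shrink $U$ so that on $U$ both deficits are at most some $\tau<\tau_\lambda$ and
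\[
\eta\norm r^2\le\phi-\bar\phi\le(c+\eta)\norm r^2 .
\]
Together with \eqref{e:lyap}, this gives a $\rho<1$ such that $\eta\norm{r^j}^2\le\rho^{2j}(\phi_0-\bar\phi)$ as long as $x^0,\dots,x^j\in U$. In that case
\[
\norm{x^{j+1}-\bar x}\le\norm{x^0-\bar x}+\frac{1}{1-\rho}\sqrt{(\phi_0-\bar\phi)/\eta}.
\]
The right side tends to zero as $x^0\to\bar x$. By induction, a sequence that starts close enough to $\bar x$ stays in $U$, and its steps decay geometrically.
\end{proof}

\subsubsection{Large parameter and arbitrary misfit}

For large $\lambda$ and large deficits we have no merit function. The derivative of $T_\lambda$ at a fixed point can have nonreal eigenvalues, and metric subregularity does not keep them off the unit circle. We exclude such eigenvalues by continuing the derivative to an imaginary value of $\gamma$, where it becomes the average of the identity and a unitary operator.

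Let $A$ be a cone and let $B$ be pure. Denote by $\mathcal G$ the compact group of orthogonal mappings of $\E$ that preserve $A$ and commute with every $\Pi_k$. We say that the problem has \emph{finite ambiguity} if each fiber of the mapping $A\ni a\mapsto(\norm{\Pi_ka})_{k=1}^m$ is a finite union of $\mathcal G$-orbits.

\begin{eg}[oversampled Fourier data]\label{eg:fourier}
Let $A$ consist of the complex, real or nonnegative arrays supported in an arbitrary subset of $\{0,\dots,n-1\}^\ell$. Let $B$ prescribe the magnitudes of the discrete Fourier transform on a grid of side at least $2n-1$. Finite ambiguity follows from the classical factorization argument \cite{Hayes}. Indeed, put $p_a(\zeta)=\sum_\iota a_\iota\zeta^\iota$ and $p_a^*(\zeta)=\sum_\iota\overline{a_\iota}\zeta^{-\iota}$. The magnitudes determine the Laurent polynomial $p_ap_a^*$. If $a\ne0$, unique factorization leaves finitely many possibilities for its divisor $p_a$, up to a factor $c\zeta^\iota$. The support leaves finitely many choices of $\iota$, and Parseval's identity determines $|c|$. In the complex case the global phase factors belong to $\mathcal G$, and in the other cases at most two values of $c$ remain.
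\end{eg}

A fixed point $\bar x=\bar z+\gamma(\bar a-\bar z)$, with $(\bar a,\bar z)$ an exact $(1+\gamma,\gamma)$-pair, is \emph{strictly complementary} if $\bar z-\bar a\in\ri N_A(\bar a)$. Let $Z_\lambda$ be the set of such points. If $A$ is a subspace, then $Z_\lambda=\Fix T_\lambda$.

\begin{thm}[no sublinear convergence of RAAR]\label{t:hyp}
Let $A$ be a cone and $B$ pure, suppose that the problem has finite ambiguity, and let $b$ be regular.
\begin{enumerate}[(i)]
\item For all but finitely many $\lambda\in(1/2,1)$ there is $\delta>0$ such that every sequence $x^{j+1}\in T_\lambda x^j$ with $\limsup_j\dist(x^j,Z_\lambda)<\delta$ converges linearly to a fixed point.
\item If $A$ is a subspace, then for all but finitely many $\lambda\in(0,1)$, every sequence $x^{j+1}\in T_\lambda x^j$ with $\norm{x^{j+1}-x^j}\to0$ converges linearly to a fixed point.
\end{enumerate}
\end{thm}
\begin{proof}
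Part (ii) follows from (i) and Theorem \ref{t:msr} for $\lambda>1/2$, and from Theorem \ref{t:raar}(i) for $\lambda<1/2$. We prove (i), where $\gamma>1$.

\emph{The fixed point set.} By \eqref{e:caps} and \eqref{e:step}, the fixed points come from the elements $((\bar a,\bar z),\mu)\in\Kc(y)$ with $\mu_k\le1/\gamma<1$ for all $k$. Since $B$ is pure, $\bar a=(\Id-G)\bar z$, where $G=\sum_k\mu_k\Pi_k$. When all $\mu_k<1$, the magnitudes $\norm{\Pi_k\bar a}=(1-\mu_k)b_k$ are determined by $\mu$, and $\bar z=(\Id-G)^{-1}\bar a$. By Theorem \ref{t:qcqp}(i) and finite ambiguity, the elements of $\Kc(y)$ with all $\mu_k<1$ form finitely many $\mathcal G$-orbits. These orbits do not depend on $\lambda$. In particular $\Fix T_\lambda$ is a finite union of compact orbits, and $Z_\lambda$ is the union of some of them. Theorem \ref{t:msr} therefore gives hypothesis (a) of Lemma \ref{l:hyp} for $Z=Z_\lambda$. (If $Z_\lambda$ is empty, there is nothing to prove.)

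\emph{The derivative.} Discard the finitely many $\lambda$ for which $\gamma\mu_k=1$ for some multiplier $\mu$ and some $k$. At $\bar x\in Z_\lambda$, each $\Pi_k\bar x=(1-\gamma\mu_k)\Pi_k\bar z$ is then a positive multiple of $\Pi_k\bar z$. So $P_B$ is smooth near $\bar x$, with derivative
\[
J(\gamma)=(\Id-\gamma G)^{-1}P_{\Tc},\qquad\Tc=\{u:\ip u{\Pi_k\bar z}=0\ \ \forall k\}.
\]
The self-adjoint operators $G$ and $P_\Tc$ commute. Let $F$ be the face of $A$ with $\bar a\in\ri F$, let $P$ be the projector onto $\spn F$, and let $P^\perp=\Id-P$. Since $A$ is polyhedral, $N_A(\bar a)$ spans $F^\perp$. The set $\ri F+\ri N_A(\bar a)$ is thus open, and $P_A=P$ on it. This set contains $2\bar z-\bar x=\bar a+(1+\gamma)(\bar z-\bar a)$. Hence $T_\lambda$ is smooth near $\bar x$, and differentiating \eqref{e:raar} gives
\begin{equation}\label{e:M}
DT_\lambda(\bar x)=M(\gamma)=\frac12\Big(\Id+\Big(P+\frac{1-\gamma}{1+\gamma}P^\perp\Big)\big(2J(\gamma)-\Id\big)\Big).
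\end{equation}
Along a $\mathcal G$-orbit these operators are orthogonally conjugate. To verify hypothesis (b) of Lemma \ref{l:hyp} for all but finitely many $\lambda$, it is therefore enough to do so for one fixed element $((\bar a,\bar z),\mu)$.

\emph{The spectrum.} With this element fixed, regard $M(\gamma)$ as an operator on the complexification of $\E$. It is a rational function of $\gamma\in\C$. We exclude $\gamma=0$, $\gamma=-1$ and the values with $\gamma\mu_k=1$ for some $k$. With $u=J(\gamma)h$, the equation $M(\gamma)h=h$ is equivalent to $h=u-\gamma P^\perp u$. For $h$ of this form, the relation $u=J(\gamma)h$ holds exactly when
\[
u=P_\Tc u\qquad\text{and}\qquad P_\Tc P^\perp u=Gu .
\]
These equations do not involve $\gamma$, so $n_1=\dim\ker(M(\gamma)-\Id)$ is independent of $\gamma$. Consequently
\[
\det(s\Id-M(\gamma))=(s-1)^{n_1}\chi_\gamma(s),
\]
where $\chi_\gamma$ is a monic polynomial whose coefficients are rational in $\gamma$. Let $s_1,\dots,s_{n_2}$ be its roots. By symmetry in the roots,
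\[
\Theta(\gamma)=\prod_{k,l=1}^{n_2}(1-s_ks_l)
\]
is a rational function of $\gamma$.

Now take $\gamma=\mathrm i$. The operator $P+\frac{1-\mathrm i}{1+\mathrm i}P^\perp$ is unitary. So is $2J(\mathrm i)-\Id$, which equals $-\Id$ on $\Tc^\perp$ and the Cayley transform $(\Id+\mathrm iG)(\Id-\mathrm iG)^{-1}$ on $\Tc$. By \eqref{e:M}, $M(\mathrm i)$ is the average of the identity and a unitary operator. It is therefore diagonalizable, and its eigenvalues other than $1$ have modulus less than $1$. All roots of $\chi_{\mathrm i}$ thus lie in the open unit disc, and $\Theta(\mathrm i)\neq0$.

It follows that $\Theta$ has only finitely many zeros. For real $\gamma$ the roots of $\chi_\gamma$ are closed under conjugation, so a root of modulus $1$ forces $\Theta(\gamma)=0$. Hence, for all but finitely many $\gamma>1$, the only possible eigenvalue of $M(\gamma)$ on the unit circle is $1$, and its algebraic and geometric multiplicities both equal $n_1$. Lemma \ref{l:hyp} completes the proof.
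\end{proof}

\begin{remark}[stable fixed points]
For the parameters in Theorem \ref{t:hyp}(i), all sequences that start near a Lyapunov stable point of $Z_\lambda$ converge linearly. The theorem does not assert that the steps tend to zero from every starting point.
\end{remark}

The last example shows that the assumption on the data cannot be replaced by an assumption that the object is generic. The tangent direction in it was found in \cite{BEGM}.

\begin{eg}[exact data with a loose support]\label{eg:loose}
In Example \ref{eg:fourier}, let $n\ge3$ and let $A$ be the subspace of complex arrays with the given support. Let $a\in A$ have a nowhere vanishing Fourier transform $\hat a$. Suppose that its two translates by one pixel along some coordinate axis also lie in $A$, and take the exact data $b=|\hat a|$. The difference $h\in A$ of these translates satisfies $\hat h_k=\mathrm i\theta_k\hat a_k$, where $\theta$ is real and not constant. Define $z(t)\in B$ by $\hat z_k(t)=\exp(\mathrm it\theta_k)\hat a_k$. Then $z(t)=a+th+O(t^2)$, so
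\[
T_\lambda z(t)-z(t)=\lambda\big(\TAP z(t)-z(t)\big)=\lambda\big(P_Az(t)-z(t)\big)=O(t^2).
\]
Fixed points near $a$ come from critical points of $f$ on the manifold $A\times B$ near $(a,a)$. The critical values form a semialgebraic null set, hence a finite set, so these fixed points lie in $A\cap B$. By finite ambiguity they are multiples of $a$. Since $h$ is not a multiple of $a$, the distance from $z(t)$ to the fixed points is of exact order $|t|$. Thus \eqref{e:msr} fails on every neighborhood of $a$, for $\TAP$ and for every $T_\lambda$. If $b$ is replaced by a positive random vector with a density, however close to $b$, then the new data is regular with probability one, and Theorems \ref{t:msr}, \ref{t:ap}, \ref{t:raar} and \ref{t:hyp} apply.
\end{eg}

\end{document}
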